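# A Short Proof of the Charm Theorem for Orthogonal Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Choromanski et al. (2018) that, in high dimensions, orthogonal random features have smaller mean squared error than iid features, by an amount determined by the charm of the kernel. The original argument controls a power series term by term. Ours couples two coordinates of a random unit vector and applies the mean value theorem once. It needs neither the original moment growth assumption nor the restriction on the distance between the inputs. It also shows that the theorem's concentration hypothesis holds only for Gaussian kernels. A separate argument gives the leading term, with an explicit error, for every radial kernel that is positive definite in all dimensions.

## 1 INTRODUCTION

Kernel methods become expensive on large datasets, because they compare every pair of data points. Random feature maps (Rahimi and Recht, 2007) reduce this cost by replacing the kernel with a Monte Carlo average over random frequencies. For radial basis function kernels (RBFs), the frequencies can be made mutually orthogonal without introducing bias.

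Yu et al. (2016) proposed this construction and proved a lower bound on the resulting gain in mean squared error (MSE) for the Gaussian kernel. Choromanski et al. (2018), cited below as GRF, studied general RBFs. Their main theorem (Theorem 3.3, with its consequence Theorem 3.8) expresses the gain in high dimensions through a function they call the *charm*. Its proof expands cosines into power series, computes all even moments of a spherical coordinate, bounds several error series and resums the leading terms. The sign of the gain is then obtained from Schoenberg's theorem.

Later work approaches the gain in other ways. Reid et al. (2023, Theorem 4.5) use a Hankel transform to write it, for the Gaussian kernel, as an exact series with Gamma function coefficients. Demni and Kadri (2024) treat frequencies of fixed length using Bessel functions. Lin et al. (2020) use negative dependence to compare MSEs for integrands that are monotone in the absolute value of a projection, a class that excludes the cosine. Belhadji et al. (2024) and Petrovic et al. (2026) analyze orthogonal sampling on the sphere through spherical harmonics.

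Can the charm theorem be proved without series or special functions? We show that it can. Two coordinates of a uniform unit vector satisfy $u_2=v\sqrt{1-u_1^2}$ with $v$ independent of $u_1$. All their dependence therefore lies in one factor, close to $1-u_1^2/2$, and the gain is the first-order effect of that factor.

Our contributions are as follows:

- In §3.1: The small-distance theorem of GRF, with a finite second moment in place of a finite fourth moment.
- In §3.2: The main theorem of GRF, under fewer assumptions. Its complete proof consists of the two elementary lemmas of §2.1 and the argument in §6.2.
- In §3.3: An explicit remainder, and the leading term for non-Gaussian kernels. The main proof does not depend on these results.

## 2 RANDOM FOURIER FEATURES

An RBF on $\mathbb R^n$ is a positive definite kernel $K(\mathbf x,\mathbf y)=\phi(\|\mathbf x-\mathbf y\|)$ with $\phi$ continuous. As in GRF, we normalize $\phi(0)=1$. Write $\mathbf z=\mathbf x-\mathbf y$ and $z=\|\mathbf z\|$. By Bochner's theorem, $\mathbf z\mapsto\phi(z)$ is the characteristic function of a probability measure $\mu_n$, the Fourier measure of $K$. Hence

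$$
\hat K_{m,n}(\mathbf x,\mathbf y)=\frac1m\sum_{i=1}^m\cos\langle\mathbf w_i,\mathbf z\rangle
$$

is an unbiased estimator of $\phi(z)$ whenever each $\mathbf w_i$ has law $\mu_n$. Independent frequencies give the estimator $\hat K^{\rm iid}_{m,n}$.

### 2.1 Orthogonal Frequencies and a Coupling

The measure $\mu_n$ is rotation invariant because its characteristic function is. A sample is therefore a uniform direction multiplied by an independent length $R$. We write $M_k=\mathbb E R^k$, suppressing the dependence on $n$.

The orthogonal estimator $\hat K^{\rm ort}_{m,n}$ takes $\mathbf w_i=R_i\mathbf q_i$. Here the $\mathbf q_i$ are rows of a Haar orthogonal matrix $\mathbf Q$, and the $R_i$ are iid copies of $R$, independent of $\mathbf Q$. We consider one block, so $m\le n$. We assume $m\ge2$ and $z>0$, since otherwise the two estimators have the same law.

The following two lemmas are standard. Their proofs are in §5.

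**Lemma 2.1.** *Let $\mathbf u$ be uniform on $S^{n-1}$ and independent of $(R_1,R_2)$, and put*

$$
\Delta_n(z)=-\operatorname{Cov}\big(\cos(zR_1u_1),\,\cos(zR_2u_2)\big).
$$

*Then $\mathbb E\cos(zR_1u_1)=\phi(z)$, and*

$$
\operatorname{MSE}(\hat K^{\rm iid}_{m,n}(\mathbf x,\mathbf y))-\operatorname{MSE}(\hat K^{\rm ort}_{m,n}(\mathbf x,\mathbf y))=\frac{m-1}{m}\,\Delta_n(z). \tag{1}
$$

**Lemma 2.2.** *Let $g_1,g_2,\dots$ be iid standard normal variables, and for $n\ge2$ put*

$$
\mathbf u=\frac{(g_1,\dots,g_n)}{\sqrt{g_1^2+\dots+g_n^2}},\qquad v=\frac{g_2}{\sqrt{g_2^2+\dots+g_n^2}}.
$$

*Then $\mathbf u$ is uniform on $S^{n-1}$, $v$ is independent of $u_1$, and*

$$
u_2=v\sqrt{1-u_1^2}. \tag{2}
$$

*Almost surely $\sqrt n\,u_1\to g_1$ and $\sqrt n\,v\to g_2$. Moreover,*

$$
\mathbb Eu_1^2=\frac1n,\qquad \mathbb Eu_1^4=3\,\mathbb Eu_1^2u_2^2=\frac3{n(n+2)},\qquad \mathbb Ev^2=\frac1{n-1},\qquad \mathbb Ev^4=\frac3{n^2-1}.
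$$

From now on we use this realization of $\mathbf u$, with the lengths $R_1,R_2$ for each $n$ independent of the sequence $(g_i)$.

## 3 THE GAIN FROM ORTHOGONALITY AND THE CHARM FUNCTION

We consider small distances, then large dimensions, and finally bounds valid for all $z$ and $n$. Statements 3.1–3.3 carry the same numbers as their counterparts in GRF. Proofs are in the Appendix.

**Charm.** GRF define the charm of $K$ by

$$
\Psi_K(\mathbf z)=z^2(\phi^2)''(z)-z(\phi^2)'(z).
$$

For the Gaussian kernel $\phi(z)=e^{-\sigma^2z^2/2}$, writing $t=\sigma z$, this is

$$
\Psi_K(\mathbf z)=(4t^4-2t^2)e^{-t^2}+2t^2e^{-t^2}=4t^4e^{-t^2}. \tag{3}
$$

### 3.1 The Gain for Fixed $n$ and Small $\|\mathbf x-\mathbf y\|$

**Theorem 3.1.** *Let $K$ be a nonconstant RBF on $\mathbb R^n$ with $M_2<\infty$. For all sufficiently small $z>0$, the orthogonal estimator has strictly smaller MSE than the iid estimator. If also $M_4<\infty$, then for every $z>0$,*

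$$
\Delta_n(z)\ge\frac{M_2^2z^4}{2n^2(n+2)}-\frac{M_2M_4z^6}{8n^2(n+2)}. \tag{4}
$$

Inequality (4) improves inequality (20) in the appendix of GRF, which has a further negative term and assumes bounds on all moments.

### 3.2 The Gain for Fixed $\|\mathbf x-\mathbf y\|$ and Large $n$

**Definition 3.2** (GRF). *The sequence $(\mu_n)$ is* concentrated *if its second moments are finite and there are numbers $\varepsilon_n\to0$ such that $\mathbb P[R^2-M_2\ge\varepsilon_nM_2]\to0$.*

Only the upper tail is constrained, so two-sided concentration is covered as well.

**Theorem 3.3** (Charm theorem). *Let a fixed function $\phi$ define an RBF $K$ on $\mathbb R^n$ for every $n$, and suppose that the Fourier measures $(\mu_n)$ are concentrated. Then for every fixed $z>0$, uniformly in $2\le m\le n$,*

$$
\operatorname{MSE}(\hat K^{\rm iid}_{m,n}(\mathbf x,\mathbf y))-\operatorname{MSE}(\hat K^{\rm ort}_{m,n}(\mathbf x,\mathbf y))=\frac{m-1}{m}\left(\frac{\Psi_K(\mathbf z)}{8n}+o(n^{-1})\right). \tag{5}
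$$

*Furthermore $\Psi_K(\mathbf z)>0$, so the orthogonal estimator has strictly smaller MSE for all sufficiently large $n$.*

This contains Theorems 3.3 and 3.8 of GRF. Those results also impose a growth condition on all even moments, governed by a constant $C$, and (5) is obtained there for $z<1/(4\sqrt C)$. Both restrictions serve to control power series, and we need neither.

The proof has two steps. The first shows that concentration makes the projections $R_iu_i$ Gaussian, and hence forces $\phi(z)=e^{-\sigma^2z^2/2}$. This is the law of large numbers idea familiar from probabilistic proofs of Schoenberg's theorem (see Khoshnevisan, 2005), although that theorem is not used. One could then finish by deriving and expanding the Gaussian series of Reid et al. (2023). The second step replaces that calculation with the coupling (2) and the mean value theorem.

### 3.3 Non-asymptotic Bounds

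The appendix of GRF also bounds the remainder in (5), for a restricted range of $z$ and in terms of unspecified concentration rates. We obtain a numerical bound, with no moment or concentration assumption. Let

$$
\bar\phi_n(z)=\int_0^1nr^{n-1}\phi(rz)\,dr
$$

be the average of the kernel over the ball of radius $z$.

**Proposition 3.4.** *For every RBF on $\mathbb R^n$, $n\ge2$, and every $z>0$,*

$$
\left|\Delta_n(z)-\frac{n+2}{2}\big(\bar\phi_n(z)-\phi(z)\big)^2\right|\le\frac3{n^2-1}.
$$

The proof diagonalizes the conditional expectation of one spherical coordinate given another. This diagonalization is classical, and we follow the polynomial argument used by Carlen et al. (2003) for Kac's walk. Petrovic et al. (2026) apply the same eigenvalues, those of the Funk transform, to orthogonal Monte Carlo. What we add is the evaluation of the leading coefficient as a ball average of the kernel.

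**Theorem 3.5.** *Let a nonconstant $\phi$ define an RBF in every dimension. Then for all $n\ge2$ and $z>0$,*

$$
\left|\Delta_n(z)-\frac{z^2\phi'(z)^2}{2n}\right|\le\frac8{n^2}. \tag{6}
$$

*Moreover,*

$$
0<\tfrac12z^2\phi'(z)^2\le\tfrac18\Psi_K(\mathbf z), \tag{7}
$$

*with equality on the right if and only if the kernel is Gaussian.*

In particular, the remainder $o(n^{-1})$ in (5) is at most $8/n^2$ in absolute value. Also, orthogonal features are strictly better as soon as $n>16/(z\phi'(z))^2$. This holds for every kernel in Theorem 3.5, including the Laplace kernel and all Matérn kernels.

By (7), concentration cannot be dropped from (5) itself. For example, if $\phi(z)=(1+z^2)^{-1}$, then $n\Delta_n(z)\to2z^4/(1+z^2)^4$, whereas $\Psi_K(\mathbf z)/8=3z^4/(1+z^2)^4$.

## 4 CONCLUSION

The charm theorem follows from a first-order expansion of the factor that links two coordinates of a random unit vector. Its hypotheses single out the Gaussian kernel. For any nonconstant RBF that is positive definite in all dimensions, orthogonality still helps for large $n$, and the leading term of $\Delta_n(z)$ is $z^2\phi'(z)^2/(2n)$. We have not revisited the optimality and ridge regression results in Sections 4 and 5 of GRF.

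## References

- A. Belhadji, Q. J. Zhu, and Y. Marzouk. On the design of scalable, high-precision spherical-radial Fourier features. arXiv:2408.13231, 2024.
- E. Carlen, M. Carvalho, and M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Mathematica*, 191:1–54, 2003.
- K. Choromanski, M. Rowland, T. Sarlos, V. Sindhwani, R. E. Turner, and A. Weller. The geometry of random features. In *AISTATS*, 2018.
- N. Demni and H. Kadri. Orthogonal random features: Explicit forms and sharp inequalities. *Transactions on Machine Learning Research*, 2024.
- D. Khoshnevisan. Schoenberg's theorem via the law of large numbers. arXiv:math/0504603, 2005.
- H. Lin, H. Chen, T. Zhang, C. Laroche, and K. Choromanski. Demystifying orthogonal Monte Carlo and beyond. arXiv:2005.13590, 2020.
- V. Petrovic, R. Bardenet, and A. Desolneux. Repulsive Monte Carlo on the sphere for the sliced Wasserstein distance. *Transactions on Machine Learning Research*, 2026.
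- A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.
- I. Reid, K. Choromanski, V. Likhosherstov, and A. Weller. Simplex random features. In *ICML*, 2023.
- I. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39(4):811–841, 1938.
- F. Yu, A. Suresh, K. Choromanski, D. Holtmann-Rice, and S. Kumar. Orthogonal random features. In *NIPS*, 2016.

# APPENDIX: A Short Proof of the Charm Theorem for Orthogonal Random Features

## 5 Proofs of results from Section 2

### 5.1 Proof of Lemma 2.1

*Proof.* The vector $\mathbf u=\mathbf Q\mathbf z/z$ is uniform on the sphere, and the orthogonal frequencies satisfy $\langle\mathbf w_i,\mathbf z\rangle=zR_iu_i$. Each has law $\mu_n$, which gives the formula for $\phi$. Both estimators are unbiased, so their MSEs are their variances. These have the same diagonal terms. The orthogonal estimator has in addition $m(m-1)$ covariance terms, each equal to $-\Delta_n(z)/m^2$. ∎

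### 5.2 Proof of Lemma 2.2

*Proof.* The direction of a standard Gaussian vector $\mathbf g\in\mathbb R^n$ is uniform and independent of its length. The moments of $\mathbf u$ are therefore the corresponding Gaussian moments divided by $\mathbb E\|\mathbf g\|^2=n$ or $\mathbb E\|\mathbf g\|^4=n(n+2)$. The same fact in dimension $n-1$ gives the moments of $v$. It also shows that $v$ is independent of the pair $(g_1,\,g_2^2+\dots+g_n^2)$, which determines $u_1$. Identity (2) follows from the definitions, and the limits from the law of large numbers. ∎

## 6 Proofs of results from Section 3

### 6.1 Proof of Theorem 3.1

*Proof.* Put $c_i=1-\cos(zR_iu_i)$, so that $\Delta_n(z)=(\mathbb Ec_1)^2-\mathbb Ec_1c_2$. Let $p=M_2z^2/(2n)$, which is positive because $K$ is nonconstant. Since $0\le c_i\le(zR_iu_i)^2/2$,

$$
\mathbb Ec_1c_2\le\frac{M_2^2z^4}{4n(n+2)}=\frac n{n+2}\,p^2.
$$

The same bound on $c_1$ and dominated convergence give $\mathbb Ec_1/p\to1$ as $z\to0$. Hence $\Delta_n(z)>0$ for small $z$.

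If $M_4<\infty$, the inequality $1-\cos x\ge x^2/2-x^4/24$ gives $\mathbb Ec_1\ge p-q$, where $q=M_4z^4/(8n(n+2))$. Thus $(\mathbb Ec_1)^2\ge2p\,\mathbb Ec_1-p^2\ge p^2-2pq$. It follows that $\Delta_n(z)\ge2p^2/(n+2)-2pq$, which is (4). ∎

### 6.2 Proof of Theorem 3.3

*Proof.* Put $X=R_1u_1$ and $Y=R_2v$. By Lemma 2.2, $Y$ is independent of $(X,u_1)$.

**Step 1: Gaussian limits.** The variable $X$ has characteristic function $\phi(|\cdot|)$, so its law does not depend on $n$. Let $\sigma^2=\mathbb EX^2=M_2/n$. Let $E_n$ be the event in Definition 3.2 for the length $R_1$. Then $\sigma>0$, since otherwise $\mathbb P[E_n]=1$ for all $n$. As $R_1^2/n-\sigma^2$ has mean zero,

$$
\tfrac12\,\mathbb E\left|\frac{R_1^2}n-\sigma^2\right|=\mathbb E\left(\frac{R_1^2}n-\sigma^2\right)_+\le|\varepsilon_n|\sigma^2+\mathbb E\left[\frac{R_1^2}{n}\mathbf 1_{E_n}\right]=|\varepsilon_n|\sigma^2+\mathbb E[X^2\mathbf 1_{E_n}].
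$$

This tends to zero, because $X^2$ has a fixed integrable law and $\mathbb P[E_n]\to0$. Hence $R_i/\sqrt n\to\sigma$ in probability, and Lemma 2.2 gives

$$
(X,\;Y,\;nu_1^2)\to(\sigma g_1,\;\sigma g_2,\;g_1^2)\quad\text{in probability}. \tag{8}
$$

In particular $\phi(z)=\mathbb E\cos(zX)=e^{-t^2/2}$ for every $z$, where $t=\sigma z$.

**Step 2: The covariance.** Put

$$
A=\phi(z)-\cos(zX),\qquad B=n\left[\cos\!\Big(zY\sqrt{1-u_1^2}\Big)-\cos(zY)\right].
$$

By (2), the first cosine in $B$ is $\cos(zR_2u_2)$. The second is independent of $A$, which has mean zero. Therefore

$$
n\Delta_n(z)=\mathbb E[AB].
$$

By the mean value theorem, for some $\theta$ between $\sqrt{1-u_1^2}$ and $1$,

$$
B=n\Big(1-\sqrt{1-u_1^2}\Big)\,zY\sin(\theta zY).
$$

So (8) gives $B\to\frac12g_1^2\cdot tg_2\sin(tg_2)$ in probability. Also $|A|\le2$ and $|B|\le nu_1^2\,z|Y|$, whence

$$
\mathbb EB^2\le\frac{3n}{n+2}\cdot\frac{nt^2}{n-1}\le3t^2.
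$$

The products $AB$ are thus bounded in $L^2$, hence uniformly integrable, and we may pass to the limit:

$$
n\Delta_n(z)\to\tfrac12\,\mathbb E\big[g_1^2\big(e^{-t^2/2}-\cos(tg_1)\big)\big]\cdot\mathbb E\big[tg_2\sin(tg_2)\big].
$$

Differentiating $\mathbb E\cos(tg)=e^{-t^2/2}$ for a standard normal $g$ gives $\mathbb E[g\sin(tg)]=te^{-t^2/2}$ and $\mathbb E[g^2\cos(tg)]=(1-t^2)e^{-t^2/2}$. Both expectations in the limit therefore equal $t^2e^{-t^2/2}$. By (3),

$$
n\Delta_n(z)\to\tfrac12t^4e^{-t^2}=\tfrac18\Psi_K(\mathbf z)>0.
$$

Since $\Delta_n(z)$ does not depend on $m$, identity (1) completes the proof. ∎

### 6.3 Proof of Proposition 3.4

*Proof.* Put $f(s)=\mathbb E\cos(zRs)$. Then $f$ is even, $|f|\le1$, and $\Delta_n(z)=-\operatorname{Cov}(f(u_1),f(u_2))$.

On the even functions that are square integrable for the law of $u_1$, define $TF(s)=\mathbb EF(v\sqrt{1-s^2})$. By (2), $\langle F,TG\rangle=\mathbb E[F(u_1)G(u_2)]$, so $T$ is bounded and symmetric. It maps $s^{2k}$ to $\mathbb E[v^{2k}](1-s^2)^k$, and so preserves the even polynomials of degree at most $2k$.

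Let $p_0=1,p_1,p_2,\dots$ be the orthonormal even polynomials, with $\deg p_k=2k$. They form a basis by the Weierstrass theorem. By symmetry of $T$, the polynomial $Tp_k$ is orthogonal to $p_0,\dots,p_{k-1}$. Comparing leading coefficients gives $Tp_k=(-1)^k\mathbb E[v^{2k}]\,p_k$. With $a_k=\langle f,p_k\rangle$, we obtain

$$
\Delta_n(z)=\frac{a_1^2}{n-1}-\sum_{k\ge2}(-1)^k\,\mathbb E[v^{2k}]\,a_k^2.
$$

Since $|v|\le1$ and $\sum a_k^2\le1$, the last sum has absolute value at most $\mathbb Ev^4=3/(n^2-1)$.

It remains to find $a_1$. The density of $u_1$ is proportional to $(1-s^2)^{(n-3)/2}$. Weighting it by $1-s^2$ gives a density proportional to $(1-s^2)^{(n-1)/2}$, which is that of a coordinate of a uniform point in the unit ball. Such a coordinate has the law of $ru_1$, where $r$ is independent of $u_1$ and has density $nr^{n-1}$ on $[0,1]$. Hence

$$
\mathbb E[(1-u_1^2)f(u_1)]=\frac{n-1}n\,\mathbb Ef(ru_1)=\frac{n-1}n\,\bar\phi_n(z).
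$$

Using $\mathbb Ef(u_1)=\phi(z)$ and $\operatorname{Var}(u_1^2)=2(n-1)/(n^2(n+2))$, we conclude that

$$
\frac{a_1^2}{n-1}=\frac{\operatorname{Cov}(f(u_1),1-u_1^2)^2}{(n-1)\operatorname{Var}(u_1^2)}=\frac{n+2}2\big(\bar\phi_n(z)-\phi(z)\big)^2.\qquad∎
$$

### 6.4 Proof of Theorem 3.5

*Proof.* Here, and only here, we use the theorem of Schoenberg (1938): if a continuous $\phi$ with $\phi(0)=1$ defines a positive definite radial kernel in every dimension, then $\phi(z)=\mathbb Ee^{-Sz^2}$ for some random variable $S\ge0$.

Put $h(z)=-z\phi'(z)$. Differentiating under the expectation for $z>0$, and writing $y=Sz^2$, gives

$$
h(z)=\mathbb E[2ye^{-y}]\in(0,1],\qquad |zh'(z)|=\big|\mathbb E[4y(1-y)e^{-y}]\big|\le3.
$$

Strict positivity holds because $\phi$ is nonconstant. Integration by parts gives

$$
\bar\phi_n(z)-\phi(z)=\frac{\bar h}{n},\qquad\text{where}\quad\bar h=\int_0^1nr^{n-1}h(rz)\,dr\in(0,1].
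$$

The derivative bound yields $|h(rz)-h(z)|\le3\log(1/r)$, so $|\bar h-h(z)|\le3/n$. Consequently

$$
\left|\frac{(n+2)\bar h^2}{2n^2}-\frac{h(z)^2}{2n}\right|\le\frac{|\bar h^2-h(z)^2|}{2n}+\frac{\bar h^2}{n^2}\le\frac4{n^2}.
$$

Since $3/(n^2-1)\le4/n^2$, Proposition 3.4 gives (6).

For (7), write $\phi(z)=\psi(z^2)$ with $\psi(x)=\mathbb Ee^{-Sx}$. The chain rule gives $\Psi_K(\mathbf z)=8z^4(\psi'^2+\psi\psi'')$ and $h(z)^2=4z^4\psi'^2$, where $\psi$ and its derivatives are evaluated at $z^2$. Thus

$$
\tfrac18\Psi_K(\mathbf z)-\tfrac12h(z)^2=z^4\Big(\mathbb E[e^{-Sz^2}]\,\mathbb E[S^2e^{-Sz^2}]-\big(\mathbb E[Se^{-Sz^2}]\big)^2\Big).
$$

By the Cauchy–Schwarz inequality this is nonnegative. It vanishes exactly when $S$ is almost surely constant, that is, when the kernel is Gaussian. ∎
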